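\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vc}{\bm{c}}
\newcommand{\games}{\mathcal{G}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{The Complexity of Selecting Equilibria So That Capability Never Hurts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Selecting Equilibria So That Capability Never Hurts}
\institute{}
\maketitle

\begin{abstract}
We study rules that select the payoff of an exact mixed Nash equilibrium,
given the strategies currently available, so that no player ever loses by
gaining strategies. Among classes of games defined by linear relations between
the players' payoffs, with no payoff identically zero, such rules exist
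precisely for two-team zero-sum games. Our main result is that when both teams
have at least two players, \emph{every} such rule is PSPACE-hard to approximate
within inverse polynomial error. This holds already for explicitly given
four-player polymatrix games. The bound is tight, since one such rule can be
approximated in polynomial space. For all other team sizes the rule is unique,
and we determine when it is polynomial-time computable and when it is NP-hard.
\end{abstract}

\section{Introduction}

A player who becomes more capable can end up worse off. Jia, Rinard, and
Yang~\cite{jia}, building on~\cite{yang}, introduced mixed capability games to
study such effects. They model capability by nested strategy spaces and record
the equilibrium payoffs in a set-valued \emph{capability transfer function}.
They ask whether a gain in capability is always harmless to the player who
receives it, and give a two-player counterexample. This leaves two questions.
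In which games can equilibria be selected so that capability never hurts, and
how hard is it to select them?

We answer both questions for the classes of games defined by linear relations
between payoffs. A \emph{monotone rule} sees the current strategy spaces,
selects the payoff of an exact mixed equilibrium, and never penalizes a player
for any finite enlargement of their strategy space. Apart from players whose
payoff is identically zero, monotone rules exist only when the players form two
teams with opposite interests. We prove that once each team has two members,
every monotone rule is PSPACE-hard. The hard instances are polymatrix games,
where finding some equilibrium is in PPAD and finding the best one for a given
player needs only an NP oracle. Hence, unless PSPACE equals the polynomial
hierarchy, every rule computable in that hierarchy sometimes penalizes a player
for gaining strategies, even in these games, where the penalty is avoidable.

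The closest complexity result is due to Goldberg, Papadimitriou, and
Savani~\cite{gps}. They prove PSPACE-completeness for particular selection
procedures, including the Lemke--Howson algorithm and the tracing procedure.
Our lower bound assumes no procedure and follows from monotonicity alone. For a
team facing one adversary, von Stengel and Koller~\cite{vsk} show that the
maxmin payoff is an equilibrium payoff, and Borgs et al.~\cite{borgs} show that
it is NP-hard to compute. With larger teams, maxmin and minmax can
differ~\cite{sv}. Hogeboom-Burr and Y\"uksel~\cite{hy} obtain a value that is
monotone in information by letting teammates share randomness, which we do not
allow. Anagnostides et al.~\cite{apsy} study the complexity of finding an
arbitrary equilibrium of a two-team game. The rule behind our matching upper
bound adapts the minmax selector of symplectic
topology~\cite{chaperon,viterbo,wei} to products of simplices.

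Section~\ref{sec:rules} defines monotone rules. Section~\ref{sec:teams} states
the classification, shows how strategies that are not yet available constrain
a monotone rule, and derives the complexity bounds.

\section{Mixed Capability Games and Selection Rules}\label{sec:rules}

A game has players $1,\ldots,n$, finite nonempty strategy spaces $S_i$, and a
payoff function $u:\prod_i S_i\to\real^n$. An \emph{equilibrium} is an exact
mixed Nash equilibrium, in which all players randomize independently. We first
recall the framework of~\cite{jia}.

\begin{definition}
A \emph{mixed capability game} is a game together with a chain
$\emptyset\neq\mathcal{L}^i_1\subsetneq\cdots\subsetneq\mathcal{L}^i_{b_i}=S_i$
for each player $i$. A \emph{capability profile} $\vc=(c_1,\ldots,c_n)$
determines the game $G(\vc)$ in which player $i$ is restricted to
$\mathcal{L}^i_{c_i}$. The \emph{capability transfer function} maps $\vc$ to
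the set $f(\vc)$ of equilibrium payoff vectors of $G(\vc)$.
\end{definition}

To predict what a gain in capability is worth, one has to choose an element of
each set $f(\vc)$.

\begin{definition}
A \emph{selection rule} on a class of games assigns to each game $G$ in the
class an equilibrium payoff vector $w(G)$. The rule is \emph{monotone} if
$w_i(G)\le w_i(G')$ whenever both games are in the class and $G'$ is obtained
from $G$ by adding strategies for player $i$.
\end{definition}

A monotone rule selects $w(G(\vc))\in f(\vc)$ so that each player's payoff is
nondecreasing in their own capability. In particular, its existence implies the
inequality $\min f_i(\vc)\le\max f_i(\vc')$ considered in~\cite{jia}, where
$\vc'$ raises only $c_i$. We do not require continuity, symmetry, or
independence of dominated strategies.

\begin{example}[Jia, Rinard, and Yang~\cite{jia}]\label{ex:hurt}
Let the row and column players have payoffs
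\[
u_1=\begin{pmatrix}1&\;-1\\2&\;0\end{pmatrix},\qquad
u_2=\begin{pmatrix}2&\;1\\1&\;2\end{pmatrix}.
\]
The only equilibrium pays the row player $1$ when just the first row is
available, and $0$ when both are. No class containing these two games has a
monotone rule.
\end{example}

The class of games must therefore be restricted. Familiar restrictions, such as
zero-sum or common payoffs, are linear relations between the players' payoffs.

\begin{definition}
A \emph{payoff space} is a linear subspace $V\subseteq\real^n$ on which no
coordinate is identically zero. The class $\games(V)$ consists of all games
whose payoff vectors lie in $V$.
\end{definition}

If $V$ is spanned by a single vector $\lambda$, then $u_i=\lambda_iU$ for one
real function $U$. The team $A=\{i:\lambda_i>0\}$ maximizes $U$ and the team
$B=\{i:\lambda_i<0\}$ minimizes it. We call these \emph{two-team zero-sum
games} and allow one team to be empty. The obvious rules can fail even here.

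\begin{example}
Two members of $B$ play a game with $U=0$ if both choose their first strategy
and $U=1$ otherwise. With one strategy each, the only equilibrium has $U=0$.
With two each, there is an equilibrium with $U=1$. Selecting the largest
equilibrium value of $U$ is therefore not monotone. By symmetry, selecting the
smallest is not monotone when $|A|\ge2$.
\end{example}

\section{Monotone Rules for Two-Team Games}\label{sec:teams}

We use the following conventions for two-team games.

\paragraph{Strategy Space:}
The mixed profiles of the teams form the polytopes
$X=\prod_{i\in A}\Delta(S_i)$ and $Y=\prod_{j\in B}\Delta(S_j)$, with the
Euclidean norm. The expected value $U(x,y)$ is affine in the strategy of each
player.

\paragraph{Payoffs:}
The \emph{payoff} of an equilibrium is its value of $U$, and we treat $w(G)$ as
such a number. A monotone rule weakly increases when a member of $A$ gains
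strategies and weakly decreases when a member of $B$ does. A game is
\emph{polymatrix} if $U$ is a sum of terms that each depend on at most two
players.

\paragraph{Computation:}
The number of players is fixed and the input is the table of $U$, with rational
entries. Errors are additive. A \emph{precise approximation} takes an
additional input $t$ in unary and has error at most $2^{-t}$.

\medskip
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $V$ be a payoff space. The class $\games(V)$ has a monotone rule if and
only if $\dim V=1$. In that case, name the teams so that $|A|\ge|B|$.
\begin{itemize}
\item When $|B|=0$ or $|A|=|B|=1$, the monotone rule is unique and computable
in polynomial time.
\item When $|A|\ge2$ and $|B|=1$, the unique monotone rule is
$\max_x\min_yU(x,y)$. Approximating it within inverse polynomial error is
NP-hard. It has a precise approximation in polynomial time with an NP oracle.
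\item When $|B|\ge2$, approximating \emph{any} monotone rule within inverse
polynomial error is PSPACE-hard. Some monotone rule has a precise approximation
in polynomial space, and is exactly computable in polynomial space on
polymatrix games.
\end{itemize}
The hard instances are polymatrix games with $|U|\le3$. Both lower bounds apply
also to monotone rules defined only on the rational polymatrix games.
\end{theorem}

Section~\ref{sec:force} proves bounds that every monotone rule must obey.
Section~\ref{sec:audit} constructs games in which these bounds decide a
PSPACE-complete problem. Section~\ref{sec:exist} constructs a monotone rule,
and Section~\ref{sec:cases} derives the theorem.

\subsection{Characteristics of monotone rules}\label{sec:force}

A \emph{response} of team $A$ is a continuous map $\varphi:Y\to X$. It
\emph{secures} $v$ if $U(\varphi(y),y)\ge v$ for all $y$. Likewise, a response
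$\psi:X\to Y$ of team $B$ secures $v$ if $U(x,\psi(x))\le v$ for all $x$.

A team cannot play a response, because moves are simultaneous. However, we can
give its \emph{opponents} new strategies that make it follow the response in
every equilibrium.

\begin{lemma}\label{lem:force}
Let $G$ be a two-team game with nonempty teams, and let a response $\varphi$ of
$A$ secure $v$. Suppose that $|B|\ge2$ or that $\varphi$ is constant. For every
$\varepsilon>0$, one can add finitely many strategies for members of $B$ so
that every equilibrium of the resulting game $G'$ has payoff greater than
$v-\varepsilon$. If $G$ is a rational polymatrix game, $G'$ can be chosen to be
one too.
\end{lemma}

\begin{proof}
We first allow compact sets of new strategies, and make them finite in the last
step. We start with the case $|B|\ge2$.

Put $\eta=\varepsilon/4$. Interpolating $\varphi$ linearly on a fine
triangulation of $Y$, we may assume that it is Lipschitz and secures $v-\eta$.
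Let $L\ge1$ be a Lipschitz constant for both $\varphi$ and $U$, and put
$\Lambda=2|A|L$. Choose two members of $B$, a \emph{driver} $d$ and an
\emph{anchor}. The pure strategies of team $B$ in the enlarged game are as
follows.
\begin{itemize}
\item The driver names a profile $y\in Y$, a number $h\in[0,1]$, and a vector
$\xi=(\xi_i)_{i\in A}\in\prod_{i\in A}\real^{S_i}$ with $\norm{\xi}\le1$.
\item Every $j\in B\setminus\{d\}$ names a point $z_j\in\Delta(S_j)$.
\item The anchor also names $z_d\in\Delta(S_d)$ and $h'\in[0,1]$.
\end{itemize}
Thus the driver's teammates jointly name a profile $z\in Y$. Let
$\chi(h)=\max(0,2h-1)$. For a large constant $\Gamma$, define
\begin{align*}
U'={}&U(x,y_d,z_{-d})-\eta\sqrt h+\Gamma(h-h')^2+\Gamma h\norm{y-z}^2\\
&+\Lambda\chi(h)\,\langle\xi,\,x-\varphi(y)\rangle .
\end{align*}
The square root draws the driver away from $h=0$. The quadratic terms then tie
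the driver to the rest of the team, and the last term steers team $A$ toward
$\varphi(y)$.

We identify the old strategies with vertices $y_d$ and $z_j$, $j\ne d$, taking
$h=h'=0$ and fixing the remaining coordinates arbitrarily. On these strategies
$U'=U$.

Consider any mixed equilibrium of the enlarged game, and let $x$ be the profile
of team $A$. Payoffs are continuous, so every point in the support of a
player's distribution is a best response. Below, \emph{support} and $\E$ refer
to the driver's distribution.

\paragraph{Step 1: the driver's teammates do not randomize.}
All terms except $-\eta\sqrt h$ are Lipschitz in $h$. Hence $h=0$ is never
optimal for the driver, and $h>0$ on the support. Since $\E h>0$, the expected
value of $U'$ is strictly convex in the variables of each other member of $B$.
So $z$ and $h'$ are deterministic. The variables $h'$ and $z_d$ occur only in
the quadratic terms, which gives
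\begin{equation}\label{eq:means}
h'=\E h,\qquad z_d=\E[h\,y_d]/\E h .
\end{equation}

\paragraph{Step 2: $y$ is close to $z$.}
Minimizing over $\xi$ shows that every $(y,h)$ in the support minimizes
\begin{align*}
\Psi(y,h)&=\Psi_0(y,h)+\Gamma(h-h')^2+\Gamma h\norm{y-z}^2,\quad\text{where}\\
\Psi_0(y,h)&=U(x,y_d,z_{-d})-\eta\sqrt h-\Lambda\chi(h)\norm{x-\varphi(y)}.
\end{align*}
Let $C$ bound both $\max\Psi_0-\min\Psi_0$ and the Lipschitz constant of
$\Psi_0$ in $y$. We can choose $C$ independently of $\Gamma$ and of the
equilibrium. Take $\Gamma>\max(64C,\,32C^2/\eta)$. We claim that on the support
\begin{equation}\label{eq:close}
\norm{y-z}\le4C/\Gamma .
\end{equation}
Comparing $(y,h)$ with $(z,h')$ gives $\Gamma(h-h')^2\le C$, so
$|h-h'|\le1/8$. There are two cases.
\begin{itemize}
\item $h'\ge3/8$: Then $h\ge1/4$ on the support. Comparing $(y,h)$ with $(z,h)$
gives $\Gamma h\norm{y-z}^2\le C\norm{y-z}$, which implies~\eqref{eq:close}.
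\item $h'<3/8$: Then $\chi(h)=0$ on the support, and the same comparison gives
\[
\Gamma h\norm{y-z}^2\le U(x,z_d,z_{-d})-U(x,y_d,z_{-d}).
\]
Multiply by $h$ and take expectations. The right side vanishes
by~\eqref{eq:means}, because $U$ is affine in the driver's strategy. Hence
$y=z$ on the support.
\end{itemize}

\paragraph{Step 3: $h=1$.}
Take a point of the support with the smallest $h$, so that $0<h\le h'$. Suppose
$h<1$. Since $\chi$ is nondecreasing, the right derivative of $\Psi$ in $h$ at
this point is at most
\[
-\frac{\eta}{2\sqrt h}+2\Gamma(h-h')+\Gamma\norm{y-z}^2
\le-\frac\eta2+\frac{16C^2}{\Gamma}<0 .
\]
This contradicts optimality. Therefore $h=h'=1$ on the whole support.

\paragraph{Step 4: team $A$ follows $\varphi$.}
Put $x^*=\varphi(z)$, $r=\norm{x-x^*}$, and $\rho=4CL/\Gamma$. On the support,
$\norm{\varphi(y)-x^*}\le\rho$ by~\eqref{eq:close}. Optimality of $\xi$ gives
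$\langle\xi,\varphi(y)-x\rangle=\norm{x-\varphi(y)}$, and so
$\langle\xi,x^*-x\rangle\ge r-2\rho$.

A player $i\in A$ who deviates to $x_i^*$ gains at least
$-Lr+\Lambda\E\langle\xi_i,x_i^*-x_i\rangle$. No such gain is positive. Summing
over $A$ yields $\Lambda(r-2\rho)\le|A|Lr$, that is, $r\le4\rho$. The payoff of
the equilibrium equals $\Psi(y,1)$ at any point of the support, and
\[
\Psi(y,1)\ge U(x^*,z)-L\bigl(r+\norm{y-z}\bigr)-\eta-\Lambda(r+\rho)
\ge v-2\eta-O(1/\Gamma).
\]
The implied constant does not depend on the equilibrium. For large $\Gamma$,
every equilibrium therefore has payoff at least $v-3\eta$.

\paragraph{Constant responses.}
If $\varphi$ is the constant $x^*$, no anchor is needed. The driver chooses an
old strategy together with $\xi$, and $U'=U+\Lambda\langle\xi,x-x^*\rangle$.
The old strategies have $\xi=0$. The deviations in Step~4, with $\rho=0$, show
that $x=x^*$ in every equilibrium, so the payoff is at least $v$.

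\paragraph{Step 5: finitely many strategies suffice.}
For each $N$, restrict every member of $B$ to a finite $1/N$-net that contains
their old strategies. Each term that we added to $U$ is a sum of functions of
the driver and at most one other player, so the polymatrix form is preserved.
If $G$ is a rational polymatrix game, we also round the new entries of the
pairwise tables to rationals with error at most $1/N$.

Suppose that each of these finite games has an equilibrium with payoff at most
$v-\varepsilon$. By compactness, a subsequence of these equilibria converges
weakly. The function $U'$ is uniformly continuous and every deviation is a
limit of net points, so the limit is an equilibrium of the compact game. Its
payoff is at most $v-\varepsilon<v-3\eta$, a contradiction. \qed
\end{proof}

The game $G'$ may have very many strategies and very large payoffs. We never
need to compute it, because its existence already constrains the rule on $G$.

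\begin{lemma}\label{lem:bounds}
Let $w$ be a monotone rule on all games with given nonempty teams, or on the
rational polymatrix games among them. If a response of $A$ secures $v$ in $G$,
then $w(G)\ge v$. If a response of $B$ secures $v$, then $w(G)\le v$. In each
case we assume that the response is constant or that the other team has at
least two members.
\end{lemma}

\begin{proof}
Pass from $G$ to the game $G'$ of Lemma~\ref{lem:force} one player at a time.
Only members of $B$ gain strategies, so $w(G)\ge w(G')>v-\varepsilon$. This
holds for every $\varepsilon>0$. For the second claim, exchange the teams and
negate $U$. \qed
\end{proof}

\subsection{The Audit Game}\label{sec:audit}

Fix a graph on $m$ vertices and an integer $1\le k\le m$. Call a vertex set
\emph{valid} if it is independent and has at least $k$ vertices. Two valid sets
are \emph{connected} if one can be turned into the other by adding or removing
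one vertex at a time, passing only through valid sets. Given the graph, $k$,
and valid sets $I$ and $J$, deciding whether $I$ and $J$ are connected is
PSPACE-complete~\cite{ito}. We encode this problem in a four-player game, the
\emph{Audit Game}. It represents independent sets by distributions, in the
manner of Motzkin and Straus~\cite{ms}.

\paragraph{Strategy Space:}
The two members of $B$ choose vertices $v_1$ and $v_2$. Team $A$ consists of a
\emph{pointer}, who chooses $\theta\in\{0,1\}$, and an \emph{auditor}, who
chooses one of the following tests $T$. Here $v$ ranges over the vertices.
\begin{align*}
&\text{Validity tests:}&&0,\qquad \ind{v_1=v}-1/k,\qquad
  \ind{v_1=v}-\ind{v_2=v};\\
&\text{Endpoint tests:}&&\ind{v_1\notin I}-3\theta,\qquad
  \ind{v_1\notin J}-3(1-\theta).
\end{align*}

\paragraph{Game Objective:}
The payoff is $U=\ind{v_1\text{ is adjacent to }v_2}+T(\theta,v_1,v_2)$. This
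is a rational polymatrix game of polynomial size with $|U|\le3$.

\medskip
We also write $\theta\in[0,1]$ for the pointer's mixed strategy. For
$y=(y_1,y_2)\in Y$, let $D(y)$ be the largest expected payoff of the game over
the validity tests. It does not depend on $\theta$. Define
\[
\tau=\frac1{2m^2},\qquad\delta=\frac{\tau^2}2=\frac1{8m^4},\qquad
H(y)=\{v:y_1(v)>\tau\}.
\]

First, we show that a profile that nearly passes the validity tests describes a
valid set.

\begin{lemma}\label{lem:heavy}
If $D(y)\le\delta$, then $H(y)$ is valid.
\end{lemma}

\begin{proof}
The zero test shows that $v_1$ and $v_2$ are adjacent with probability at most
$\delta$. The other validity tests give $y_1(v)\le1/k+\delta$ and
$y_2(v)\ge y_1(v)-\delta$ for all $v$. Two adjacent vertices in $H(y)$ would
make the adjacency probability greater than $\tau(\tau-\delta)\ge\delta$, so
$H(y)$ is independent. If $|H(y)|<k$, the total mass of $y_1$ would be at most
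\[
(k-1)(1/k+\delta)+m\tau\le1-1/m+m(\delta+\tau)<1 .
\]
Hence $|H(y)|\ge k$. \qed
\end{proof}

Next, we show that a path from $I$ to $J$ gives team $B$ a good response, and
that the absence of a path gives team $A$ one.

\begin{lemma}\label{lem:audit}
If $I$ and $J$ are connected, a response of $B$ secures $0$. Otherwise a
response of $A$ secures $\delta$.
\end{lemma}

\begin{proof}
Suppose that $I$ and $J$ are connected. Interpolate linearly between the
uniform distributions on consecutive sets of a connecting sequence. Parametrize
this path as $\gamma(\theta)$, so that it is uniform on $I$ for
$\theta\le1/3$ and uniform on $J$ for $\theta\ge2/3$. Of two consecutive sets,
one contains the other. Hence every $\gamma(\theta)$ has independent support
and gives each vertex mass at most $1/k$. Under the response
$y_1=y_2=\gamma(\theta)$, the adjacency term vanishes and every test has
expectation at most $0$.

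Now suppose that $I$ and $J$ are not connected. Let $R=\{y:D(y)\le\delta\}$,
which is compact. If $y\in R$ and $y'\in R$ is close enough to $y$, then
$H(y)\subseteq H(y')$. Both sets are valid by Lemma~\ref{lem:heavy}, so they
are connected. It follows that
\[
R_I=\{y\in R:H(y)\text{ is connected to }I\}
\]
and $R\setminus R_I$ are disjoint compact sets. Choose a continuous
$\theta:Y\to[0,1]$ equal to $1$ on $R_I$ and to $0$ on $R\setminus R_I$. For
every $y$, some test $T$ satisfies $U(\theta(y),T,y)>\delta$:
\begin{itemize}
\item $y\notin R$: A validity test does, by the definition of $R$.
\item $y\in R_I$: The set $H(y)$ is not contained in $J$, since it would then
be connected to $J$. The test for $J$ gives more than $\tau$.
\item $y\in R\setminus R_I$: The set $H(y)$ is not contained in $I$, and the
test for $I$ gives more than $\tau$.
\end{itemize}
Let the pointer play $\theta(y)$, and let the auditor play each $T$ with
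probability proportional to $\max(0,\,U(\theta(y),T,y)-\delta)$. This response
is continuous and secures $\delta$. \qed
\end{proof}

\subsection{A monotone rule in polynomial space}\label{sec:exist}

We now show that the lower bound is neither vacuous nor improvable. The rule is
a homological minmax value in the sense of~\cite{chaperon,viterbo}; see
Wei~\cite{wei} for the equality of minmax and maxmin over a field. Those works
concern critical points of functions that are quadratic at infinity. We give
full proofs, because equilibria may lie on the boundary of the strategy space.

Place $X\subseteq\real^p$ and $Y\subseteq\real^q$ as full-dimensional polytopes
with the origin in their interiors. A single point has empty boundary. Put
\[
Z=X\times Y,\qquad P=\partial X\times Y,\qquad Q=X\times\partial Y .
\]
We use singular homology with coefficients in $\Ftwo$~\cite{hatcher}.
Projection gives $H_p(Z,P)\cong H_p(X,\partial X)\cong\Ftwo$. A set
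$K\subseteq Z$ \emph{spans $X$} if the map $H_p(K,K\cap P)\to H_p(X,\partial X)$
is nonzero. Spanning $Y$ is defined in the same way with $q$ and $Q$. The set
$Z$ spans both, the empty set spans neither, and supersets of spanning sets
span. Define
\[
\val(G)=\inf\{t:\{U\le t\}\text{ spans }X\}.
\]
Since $U$ is a polynomial, for each $t$ there is a triangulation of $Z$ in
which $P$, $Q$, $\{U\le t\}$, and $\{U\ge t\}$ are
subcomplexes~\cite[Theorem~9.2.1]{bcr}. This justifies excision and relative
cup products for these sets.

\begin{lemma}\label{lem:dual}
We have $\val(G)=\sup\{t:\{U\ge t\}\text{ spans }Y\}$.
\end{lemma}

\begin{proof}
It suffices to prove two claims.

First, if $K$ spans $X$ and $M$ spans $Y$, then $K\cap M\ne\emptyset$. Let
$\sigma$ and $\sigma'$ be classes that witness spanning. By passing to the
supports of representing cycles, we may assume that $K$ and $M$ are compact.
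For $((x,y),(x',y'))\in K\times M$, put $F_s=(x-sx',\,y'-sy)$. For $0\le s<1$,
this vector is nonzero whenever $x\in\partial X$ or $y'\in\partial Y$. These
$F_s$ are thus homotopic maps of pairs into
$(\real^{p+q},\real^{p+q}\setminus\{0\})$. By the K\"unneth formula, $F_0$
sends $\sigma\times\sigma'$ to the generator. Hence each $F_s$ with $s<1$ has a
zero. By compactness so does $F_1$, and this gives a point of $K\cap M$.

Second, for every $t$, either $K=\{U\le t\}$ spans $X$ or $M=\{U\ge t\}$ spans
$Y$. Let $\alpha\in H^p(Z,P)$ and $\beta\in H^q(Z,Q)$ be the generators. Their
cup product is nonzero in $H^{p+q}(Z,P\cup Q)$ by the K\"unneth formula. If $K$
does not span $X$, then $\alpha$ vanishes in
$H^p(K,K\cap P)\cong H^p(K\cup P,P)$, so it comes from $H^p(Z,K\cup P)$. If $M$
does not span $Y$, then $\beta$ comes from $H^q(Z,M\cup Q)$. If both fail, the
product comes from $H^{p+q}(Z,Z)=0$, a contradiction. \qed
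\end{proof}

\begin{lemma}\label{lem:val}
The function $\val$ is a monotone rule.
\end{lemma}

\begin{proof}
A set that spans $Y$ still does so after $X$ is enlarged. By
Lemma~\ref{lem:dual}, new strategies for $A$ cannot lower $\val$. A set that
spans $X$ still does so after $Y$ is enlarged, so new strategies for $B$ cannot
raise $\val$. It remains to show that $v=\val(G)$ is an equilibrium payoff.

Suppose it is not. For $z\in Z$, let $g(z)$ be the sum of the players' gains
from their best unilateral deviations, measured in units of $U$. This function
is continuous and vanishes exactly at equilibria. By compactness, there are
$\varepsilon,\kappa>0$ such that $g\ge2\kappa$ on the strip
$\{|U-v|\le\varepsilon\}$.

Let $\ell(z)=(\ell_A(z),\ell_B(z))$ be the logit response, which weights each
pure strategy exponentially by its payoff to the player who owns it. The map
$\ell$ is smooth on $\real^{p+q}$ and takes values in the interior of $Z$. At a
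low enough temperature, the unilateral deviations to $\ell(z)$ have total gain
at least $g(z)-\kappa$ for all $z\in Z$. Consider the flow
\[
\dot x=x-\ell_A(x,y),\qquad\dot y=\ell_B(x,y)-y,
\]
which exists for all time because $\ell$ is bounded. Since $U$ is affine in
each player's strategy, $\dot U$ is the negative of that total gain. Thus
$\dot U\le-\kappa$ on the strip.

Starting from $Z$, the coordinate $y$ stays in $Y$. For $s'<s$ we have
\[
x(s')=e^{s'-s}x(s)+\int_{s'}^{s}e^{s'-t}\,\ell_A(x(t),y(t))\,dt ,
\]
so $x(s)\in X$ implies that $x(s')$ is interior to $X$. A trajectory that
reaches $P$ therefore leaves $Z$ immediately and never returns. Stop each
trajectory when it reaches $P$, or at time $2\varepsilon/\kappa$ if that comes
first. The stopping time is continuous, because being interior to $X$ and being
outside $X$ are both open conditions.

We obtain a deformation of $Z$ that fixes $P$ and carries
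$\{U\le v+\varepsilon\}$ into $K\cup P$, where $K=\{U\le v-\varepsilon\}$. The
former set spans $X$, so the generator of $H_p(Z,P)$ comes from
$H_p(K\cup P,P)\cong H_p(K,K\cap P)$. Then $K$ spans $X$, contrary to the
definition of $v$. \qed
\end{proof}

\begin{lemma}\label{lem:pspace}
The rule $\val$ has a precise approximation in polynomial space. On polymatrix
games it is exactly computable in polynomial space.
\end{lemma}

\begin{proof}
The map $s\mapsto(\norm{s}_\infty/\norm{s}_1)\,s$, with $0\mapsto0$, is a
homeomorphism from the unit cube onto the simplex
$\{s\ge0:\norm{s}_1\le1\}$. Its Lipschitz constant is polynomial in the
dimension. Applying it to each player, we may treat $X$ and $Y$ as cubes.

Given $\varepsilon$, subdivide $Z$ by a grid on whose cells $U$ varies by at
most $\varepsilon$. Each cell has a name of length polynomial in the input size
and $\log(1/\varepsilon)$. Let $K_t$ consist of the cells all of whose vertices
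satisfy $U\le t$. Then
\[
\{U\le t-\varepsilon\}\subseteq K_t\subseteq\{U\le t+\varepsilon\}.
\]
Given a test for whether $K_t$ spans $X$, binary search therefore finds
$\val(G)$ within $O(\varepsilon)$.

Fix a $p$-cell $e$ of the grid on $X$. The complex $K_t$ spans $X$ exactly when
it has a $p$-chain whose boundary lies in $P$ and which contains an odd number
of cells of the form $e\times\{\text{vertex}\}$. This is a linear system over
$\Ftwo$ of exponential size, with each coefficient computable in polynomial
time. Matrix rank is in uniform NC~\cite{mulmuley}, and hence computable in
polylogarithmic space~\cite{borodin}. Solvability of our system can thus be
decided in polynomial space.

For a polymatrix game, fix an equilibrium with payoff $\val(G)$ and supports
$T_i$. Consider the profiles in which each player $i$ is supported within $T_i$
and every strategy in $T_i$ is a best response. These conditions are linear and
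define a rational polytope. Along any segment in it, players only shift weight
between best responses, so $U$ has derivative zero. Hence $\val(G)$ is the
value of $U$ at a vertex, a rational number with polynomially many bits.
Continued fractions recover it from a precise approximation. \qed
\end{proof}

\subsection{Complexity of monotone rules}\label{sec:cases}

We now prove Theorem~\ref{thm:main}. If $\dim V\ge2$, then $V$ projects onto
$\real^2$ in some two coordinates. Let those two players play
Example~\ref{ex:hurt}, give every other player one strategy, and complete the
payoff vectors within $V$. This shows that no monotone rule exists.

If $\dim V=1$, a monotone rule exists by Lemma~\ref{lem:val}. Let $w$ be any
monotone rule. In the reductions below, players without a role have a single
strategy.
\begin{itemize}
\item $|B|=0$: Start from one profile that maximizes $U$ and add the remaining
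strategies. Monotonicity gives $w(G)=\max U$, which can be read from the table.

\item $|B|=1$: The adversary plays a best response in every equilibrium, so
$w(G)\le\max_x\min_yU$. Lemma~\ref{lem:bounds} with a constant response gives
the reverse inequality. For $|A|=1$ this value is computed by linear
programming. In general, a nearly optimal $x$ with polynomially many bits can
be guessed and checked, so binary search with an NP oracle gives a precise
approximation.

For hardness when $|A|\ge2$, remove the pointer and the endpoint tests from the
Audit Game. Up to the sign of $U$, the auditor is now the lone adversary. If a
valid set exists, its uniform distribution gives the other two players a
constant response that secures $0$, so $w\le0$ by Lemma~\ref{lem:bounds}.
Otherwise every equilibrium has payoff $D(y)>\delta$ by
Lemma~\ref{lem:heavy}. An approximation within $\delta/3$ thus decides the
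independent set problem.

\item $|B|\ge2$: By Lemmas~\ref{lem:bounds} and~\ref{lem:audit}, the Audit Game
has $w\le0$ if $I$ and $J$ are connected, and $w\ge1/(8m^4)$ otherwise.
Approximating $w$ within $1/(24m^4)$ is therefore PSPACE-hard.
Lemma~\ref{lem:pspace} gives the upper bound.
\end{itemize}
Lemma~\ref{lem:bounds} covers rules defined only on rational polymatrix games,
so both lower bounds apply to them as well. This completes the proof of
Theorem~\ref{thm:main}.

If one team is allowed to grow, hardness persists at constant error.

\begin{corollary}
For each $m\ge2$, fix a monotone rule on all two-team games with $|A|=2$ and
$|B|=m$, and let $w$ denote this family. Distinguishing $w(G)\le0$ from
$w(G)\ge1/9$ is PSPACE-hard for succinctly described games in which $|U|\le3$,
each member of $B$ has two strategies, and expected payoffs are computable in
polynomial time.
\end{corollary}

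\begin{proof}
It is PSPACE-complete to decide whether two satisfying assignments $I,J$ of a
3-CNF formula are connected by single flips through satisfying
assignments~\cite{gopalan}. Let player $j\in B$ choose the value $v_j$ of the
$j$th variable. Team $A$ again consists of a pointer and an auditor, and $U$ is
the chosen test. The tests are the indicators that a given clause is violated,
together with $\ind{v_j\ne I_j}-3\theta$ and $\ind{v_j\ne J_j}-3(1-\theta)$ for
each $j$.

If $I$ and $J$ are connected, interpolating the flips as in
Lemma~\ref{lem:audit} gives a response of $B$ that secures $0$.

Otherwise, let $R$ be the set of profiles that violate each clause with
probability at most $1/9$. A \emph{rounding} of $y$ gives each variable a value
that has probability at least $1/2$. Every rounding of $y\in R$ satisfies the
formula, since a clause it violates would fail under $y$ with probability at
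least $1/8$. The roundings of $y$ form a subcube, which contains the roundings
of all nearby profiles. Their component among the satisfying assignments is
therefore locally constant on $R$.

Choose a continuous $\theta:Y\to[0,1]$ that equals $1$ on the part of $R$ where
this component contains $I$, and $0$ on the rest of $R$. On $R$, an endpoint
test then gives at least $1/2$. Off $R$, a clause test gives more than $1/9$.
Mixing the tests as in Lemma~\ref{lem:audit} secures $1/9$, and
Lemma~\ref{lem:bounds} completes the proof. \qed
\end{proof}

\end{document}
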